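# Finding a minimum 4-partition of a submodular function with Õ(n³) minimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a submodular function $f:2^V\to\mathbb R$ with $n=|V|$, the minimum $k$-partition problem asks for a partition of $V$ into $k$ nonempty sets of least total value. We give a deterministic $O(n^3\tau(n)\log n)$ time algorithm for $k=4$, improving the $O(n^6\tau(n))$ bound of Hirayama, Liu, Makino, Shi and Xu. For $k=3$ we improve $O(n^3\tau(n))$ to $O(n^2\tau(n)\log n)$. Here $\tau(n)$ is the time to compute the minimal minimizer of a submodular function, and $\tau(n)/n$ is assumed to be nondecreasing. For integer-valued $f$, any minimization algorithm can be used. For real-valued $f$ and a routine that returns an arbitrary minimizer, a Las Vegas version of the 4-partition algorithm loses only one more logarithmic factor.

**Keywords** Submodular function · Minimum $k$-partition · Isolating cuts

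## 1 Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$. A *$k$-partition* is a partition $\{V_1,\dots,V_k\}$ of $V$ into nonempty sets, and the minimum $k$-partition problem is to minimize $\sum_i f(V_i)$, given an evaluation oracle for $f$. It contains the minimum $k$-cut problems in graphs and hypergraphs. These are NP-hard when $k$ is part of the input, and polynomial for fixed $k$ [4, 7].

For general submodular functions, the case $k=2$ is solved by Queyranne's algorithm [14]. Okumoto, Fukunaga and Nagamochi [13], extending work of Xiao [15], solved $k=3$ in $O(n^3\tau(n))$ time, where $\tau(n)$ is the time for submodular function minimization. Hirayama, Liu, Makino, Shi and Xu [8] gave the first polynomial algorithm for $k=4$, with running time $O(n^6\tau(n))$. Liu, Shi and Xu [10] recently extended that approach to a polynomial algorithm for $k=5$. To our knowledge, the bounds for $k=3$ and $k=4$ have not been improved.

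**Our results** We take $\tau(n)$ to be the time to find the *minimal* minimizer, subject to the regularity assumptions in Sect. 2. We prove the following deterministic bounds.

1. A minimum 4-partition can be found in $O(n^3\tau(n)\log n)$ time.
2. A minimum 3-partition can be found in $O(n^2\tau(n)\log n)$ time.
3. A minimum 5-partition of a *symmetric* submodular function can be found in $O(n^{11}\tau(n)\log n)$ time. The bound in [8] is $O(n^{14}\tau(n))$.

For integer-valued $f$, finding the minimal minimizer is an ordinary minimization. Ene and Nguyen [6] minimize a submodular function with $O(n^2\log n)$ evaluations. With their algorithm, the number of evaluations for an integer-valued 4-partition problem drops from $O(n^8\log n)$ to $O(n^5\log^2 n)$. For real-valued $f$, a routine that returns an arbitrary minimizer in time $\tau_0(n)$ gives expected time $O(n^3\tau_0(n)\log^2 n)$.

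The algorithm of [8] has nested recursions: each contraction for the 4-partition problem requires solving a size-constrained 3-partition problem from the beginning. We use a single recursion, driven by size-constrained minimum cuts. Its contractions are allowed to mix two particular parts of the optimum, which are separated again at the end. The recursion produces $O(n)$ candidates that are completed by a minimum 3-partition, and $O(n^2)$ candidates that need only minimum 2-partitions.

Recursive contraction and the exchange inequalities come from [8, 13, 15]. Our rule for small cuts is related to the auxiliary 3-partition of [10]. Our cut subroutine extends the isolating cut technique [1, 9], in its submodular form [5, 11], from single terminals to small sets of terminals.

Section 3 describes the algorithm and states the structural theorem, which is proved in Sect. 4. Section 5 treats size-constrained cuts and 3-partitions. Section 6 bounds the running time, and Sect. 7 concludes.

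## 2 Preliminaries

Let $\gamma$ be the time to write down a set and evaluate $f$ on it. Let $\tau(m)$ bound the time to find the inclusion-wise minimal minimizer of a submodular function on $m$ elements whose evaluations cost $O(\gamma)$. We assume that $\tau(m)/m$ is nondecreasing and that $\tau(m)\ge m\gamma$. The maximal minimizer is found in the same time by complementation. For an integer-valued function $\varphi$, the minimal minimizer is the unique minimizer of $(m+1)\varphi(X)+|X|$.

We may assume $f(\emptyset)=0$. Write $\bar X=V\setminus X$. For pairwise disjoint sets, put
$$\delta(A_1,\dots,A_p)=\sum_{i=1}^p f(A_i)-f\Big(\bigcup_{i=1}^pA_i\Big),\qquad g(X)=\delta(X,\bar X).$$
The function $g$ is symmetric and submodular. We measure partitions by $\delta$, which differs from the original objective by a constant. If one argument of $\delta$ is split into sets $B_1,\dots,B_q$, then $\delta$ increases by exactly $\delta(B_1,\dots,B_q)$. By submodularity, $\delta$ is *monotone*: shrinking an argument does not increase it.

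**Ties** We break ties lexicographically, as in [10], but with a different perturbation. Replace $f(X)$ by $f(X)-\varepsilon|X|^2$ for a sufficiently small $\varepsilon>0$, which is handled symbolically. A minimum partition for the new function is minimum for the old one.

Every minimization below minimizes $\delta(X,W\setminus X)$ over a lattice of subsets of some set $W$. The perturbation adds $2\varepsilon|X|\,|W\setminus X|$, which is strictly concave in $|X|$. Hence a perturbed minimizer is either the minimal or the maximal unperturbed minimizer, and two unperturbed minimizations suffice.

From now on $f$ denotes the perturbed function. Its submodular inequality is strict for incomparable sets. Consequently, shrinking an argument of $\delta$ to a proper subset *strictly* decreases $\delta$, provided that another argument is nonempty.

A minimum 2-partition of a set $W$ is found in $O(n\tau(n))$ time, by separating a fixed element from each other element in turn.

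The next lemma is a standard exchange; compare [8, 13].

**Lemma 2.1** *For a partition $\mathcal Q=\{Q_1,\dots,Q_p\}$ of $V$ and any $Z\subseteq V$,*
$$\delta(\mathcal Q)+g(Z)\ge\delta(Q_1\cup Z,\,Q_2\setminus Z,\dots,Q_p\setminus Z)+g(Z\cap Q_1),\tag{1}$$
$$\delta(\mathcal Q)+g(Z)\ge\delta(Q_1\cup\bar Z,\,Q_2\cap Z,\dots,Q_p\cap Z)+g(Q_1\setminus Z).\tag{2}$$
*Inequality (1) is strict if $Z$ and $Q_1$ are incomparable.*

*Proof* Uncrossing $\bar Z$ successively with $Q_2,\dots,Q_p$ gives
$$f(\bar Z)+\sum_{i\ge2}f(Q_i)\ge f\big(V\setminus(Z\cap Q_1)\big)+\sum_{i\ge2}f(Q_i\setminus Z).$$
Add $f(Z)+f(Q_1)\ge f(Z\cup Q_1)+f(Z\cap Q_1)$ to obtain (1) and its strict form. Inequality (2) is (1) applied to $\bar Z$. □

**Corollary 2.1** *Let $\{Y_1,\dots,Y_k\}$ be a minimum $k$-partition. Suppose that $Z$ is not contained in any $Y_j$ and is not a part of any minimum $k$-partition. If $\bar Z$ meets every $Y_j$ with $j\ne i$, then $g(Z\cap Y_i)<g(Z)$.*

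*Proof* Apply (1) with $Q_1=Y_i$. The partition on the right is a $k$-partition, so $g(Z\cap Y_i)\le g(Z)$. If equality holds, that partition is minimum and $Z,Y_i$ are comparable. Then either $Z\subseteq Y_i$, or $Z=Y_i\cup Z$ is a part of that partition. Both are excluded. □

**States** A *state* $\mathcal A$ is a partition of $V$ into sets called *atoms*. An *$\mathcal A$-set* is a union of atoms, and $\|X\|$ is the number of atoms in $X$. The state $\mathcal A/X$ is obtained by merging the atoms of $X$. An $\mathcal A$-set $X$ is an *$h$-size cut* if $\|X\|,\|\bar X\|\ge h$. Its *sides* are $X$ and $\bar X$, and its value is $g(X)$.

For $\mathcal A$-sets $W$ and $Z\not\subseteq W$, let $\nu(W,Z)$ be an atom $a\subseteq Z\setminus W$ maximizing $\delta(W,a)$. Put $\nu(W)=\nu(W,V)$.

## 3 Blocks of a minimum 4-partition

Fix a minimum 4-partition $\mathcal Y=\{Y_1,Y_2,Y_3,Y_4\}$, of value $\mathrm{opt}$. Number its parts so that
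$$c:=\delta(Y_1,Y_2)=\max_{i\ne j}\delta(Y_i,Y_j).$$
We distinguish two types.

- $\mathcal Y$ has *type I* if $\delta(Y_i,Y_j,Y_l)>2c$ for some three parts. Its *blocks* are then its four parts.
- Otherwise $\mathcal Y$ has *type II*. Its *blocks* are then $R=Y_1\cup Y_2$, $Y_3$ and $Y_4$. They form a 3-partition of value $\theta:=\mathrm{opt}-c$.

A state is *valid* if every atom lies in a block. Thus a valid state may mix $Y_1$ and $Y_2$ in type II. The following properties make this harmless.

**Lemma 3.1** *Suppose that $\mathcal Y$ has type II.*

(a) *Any two blocks $Q,Q'$ satisfy $\delta(Q,Q')\le c$.*

(b) *Every 2-partition $\{A,B\}$ of a block satisfies $\delta(A,B)\ge c$.*

(c) *In a valid state, let $W$ be a nonempty $\mathcal A$-set properly contained in a block $Q$. Then $\delta(W,z)<c$ for every atom $z$ outside $Q$. If $Q\setminus W$ is a single atom, that atom is $\nu(W)$.*

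*Proof* We have $\delta(Y_3,Y_4)\le c$, and $\delta(R,Y_j)=\delta(Y_1,Y_2,Y_j)-c\le c$ for $j=3,4$. This proves (a). Splitting a block into $A,B$ turns the blocks into a 4-partition of value $\theta+\delta(A,B)\ge\mathrm{opt}$, which proves (b). Part (c) follows from (a), strict monotonicity and (b). □

### 3.1 The algorithm

The procedure SEARCH in Fig. 1 builds two lists of sets, $\mathcal P$ and $\mathcal B$. It is run twice from the state consisting of singletons, once for each possible type $t$. An atom is *new* if the last merge created it. In the initial state all atoms are new. The procedure uses three further notions.

*Events.* A *triple* $T$ is the union of three atoms $a,b,d$, and we write $\delta(T)=\delta(a,b,d)$. It is *paired* if
$$\delta(T)\le2\max\{\delta(a,b),\delta(a,d),\delta(b,d)\}.$$
There are two kinds of events.

- A paired triple $T$ is an event of value $g(T)$. It merges two atoms attaining the maximum above.
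- Two unpaired triples $a\cup b\cup x$ and $a\cup b\cup y$, with $x\ne y$, form an event whose value is the larger of their $g$-values. It merges $x$ and $y$.

*The local set.* Let $X$ be a cut with at most nine atoms. For $t=\mathrm I$, let $L(X)$ be the union of two atoms $a,b\subseteq X$ maximizing $\delta(a,b)$. For $t=\mathrm{II}$, choose disjoint nonempty $\mathcal A$-sets $P_1,P_2\subseteq X$ with $\|P_1\|\ge2$ that minimize
$$\delta\big(P_1,P_2,V\setminus(P_1\cup P_2)\big),$$
and let $L(X)=P_1$.

*Crossing candidates.* Given a cut $X$, call a triple $T$ *light* if $g(T)\le g(X)$. For a side $Z$, let $\mathcal S(Z)$ consist of:

- the atoms $a\subseteq Z$;
- the sets $a\cup\nu(a,Z)$ for these atoms;
- the light triples in $Z$ having an atom that lies in at most 11 light triples.

Then $|\mathcal S(Z)|\le13\|Z\|$. Let $\mathcal C(X)$ consist of the sets $S\cup S'$ and $S\cup S'\cup\nu(S\cup S')$, for all $S\in\mathcal S(X)$ and $S'\in\mathcal S(\bar X)$.

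```
SEARCH(𝒜, t):
  if |𝒜| ≤ 18
      add all nonempty proper 𝒜-sets to 𝒫 and ℬ; return
  for each new atom y
      add y and y ∪ ν(y) to 𝒫, and add y to ℬ
      for each other atom a, add y ∪ a and y ∪ a ∪ ν(y ∪ a) to ℬ
  if t = II
      E ← an event of least value
      if no 4-size cut has value less than that of E
          SEARCH(𝒜 after the merge of E, t); return
  X ← a minimum 3-size cut if t = I, a minimum 4-size cut if t = II,
      with ‖X‖ ≤ ‖V∖X‖
  add X and V∖X to 𝒫 and ℬ
  if t = II, add 𝒞(X) to ℬ
  if ‖X‖ ≥ 10
      SEARCH(𝒜/X, t); SEARCH(𝒜/(V∖X), t)
  else
      add all nonempty 𝒜-sets contained in X to 𝒫 and ℬ
      SEARCH(𝒜/L(X), t)
```

**Fig. 1** Generating the candidates

Call the lists *sufficient* if at least one of the following holds:

- $\mathcal P$ contains a part of some minimum 4-partition;
- $\mathcal B$ contains the union of two parts of $\mathcal Y$;
- $\mathcal Y$ has type II and $\mathcal B$ contains a block.

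**Theorem 3.1** *If $t$ is the type of $\mathcal Y$, then SEARCH produces sufficient lists.*

Algorithm MIN4PARTITION runs both searches and then completes the candidates. For $W\in\mathcal P$, it combines $W$ with a minimum 3-partition of $\bar W$. For $W\in\mathcal B$, it starts from $\{W,\bar W\}$ and twice replaces a part by a minimum 2-partition of that part, trying all six choices of parts. It skips impossible operations and returns the best 4-partition obtained.

**Lemma 3.2** *If the lists are sufficient, MIN4PARTITION returns a minimum 4-partition.*

*Proof* This is clear if $\mathcal P$ contains a part of a minimum 4-partition. If $W\in\mathcal B$ is the union of two parts of $\mathcal Y$, splitting $W$ and $\bar W$ optimally gives value at most $\mathrm{opt}$.

It remains to consider type II with, say, $W=Y_3$. Any 2-partition of $\bar W$ other than $\{R,Y_4\}$ splits a block. By Lemma 3.1(b) and strict monotonicity, its value exceeds $c\ge\delta(R,Y_4)$. So the first split of $\bar W$ produces $R$ and $Y_4$. Splitting $R$ then costs at most $c$. □

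## 4 Proof of Theorem 3.1

Let $t$ be the type of $\mathcal Y$, and suppose that the final lists are not sufficient. In particular, no set in $\mathcal P$ is a part of a minimum 4-partition, and no block is in both lists.

We show that every valid state with at least 19 atoms reached by the recursion has a valid child. The initial state is valid, so the recursion then reaches a valid state with at most 18 atoms. There every block is added to both lists, a contradiction.

For the rest of this section, fix a valid state $\mathcal A$ with $m\ge19$ atoms that the recursion reaches. All its atoms belong to $\mathcal P$.

**Lemma 4.1** *Every block has at least three atoms in type I, and at least four atoms in type II.*

*Proof* Suppose that a block $W$ has fewer atoms. Consider the first state on the path to $\mathcal A$ that contains all these atoms. It is valid, and one of the atoms, $y$, is new in it. If $W=y$, then $W$ is in both lists.

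In type I, the remaining case is $W=y\cup b$ for an atom $b$. Let $z$ be an atom in another part $Y_j$. Moving $y$ into $Y_j$ gives a 4-partition of value $\mathrm{opt}+\delta(y,b)-\delta(y,Y_j)$. It has the part $b\in\mathcal P$, so it is not minimum. Hence $\delta(y,b)>\delta(y,Y_j)\ge\delta(y,z)$. Thus $b=\nu(y)$ and $W\in\mathcal P$.

In type II, either $W=y\cup a$ or $W=y\cup a\cup b$. In the latter case $b=\nu(y\cup a)$ by Lemma 3.1(c). In both cases $W\in\mathcal B$. □

**Lemma 4.2** *If SEARCH selects a cut $X$ and one of its sides lies in a block, then $\mathcal A$ has a valid child.*

*Proof* If $\|X\|\ge10$, one child merges that side. Let $\|X\|\le9$. If $\bar X$ lay in a block, then $X$ would contain another block, which would be in both lists. So $X$ lies in a block, and so does $L(X)$. □

Both sides of a selected cut are in $\mathcal P$. Therefore, if neither lies in a block, Corollary 2.1 applies to both.

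### 4.1 Type I

**Lemma 4.3** *If $\mathcal Y$ has type I, then $\mathcal A$ has a valid child.*

*Proof* By Lemma 4.2, we may assume that neither side of $X$ lies in a part. By Lemma 4.1, $g(X)\le g(Y_i)$ for every $i$.

No side meets exactly three parts. Indeed, if it missed only $Y_i$, then Corollary 2.1 applied to the other side would give $g(Y_i)<g(X)$. The sides do not both meet exactly two parts, since then $X\in\mathcal B$ would be a union of two parts. Hence some side $\bar Z$ meets all four parts.

By Corollary 2.1, each $Z\cap Y_i$ has $g$-value less than $g(X)$, and so has at most two atoms. If $Z$ also met all four parts, the same bound would hold for $\bar Z$, giving $m\le16$. So $Z$ meets exactly two parts and has three or four atoms. In particular, $Z=X$.

Write $X=a\cup b\cup D$, where $a,b$ are atoms in one part and $D\neq\emptyset$ lies in another. Since $\{a,b,D,\bar X\}$ is a 4-partition,
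$$\mathrm{opt}\le g(X)+\delta(a,b)+\delta(a\cup b,D)\le g(X)+\delta(a,b)+c.$$
By the definition of type I, some part has $g$-value less than $\mathrm{opt}-2c$. Hence $g(X)<\mathrm{opt}-2c$, and so $\delta(a,b)>c$. Two atoms in different parts have $\delta$-value at most $c$. Therefore $L(X)$ lies in a part. □

### 4.2 Type II

Let $\omega$ be the least value of an event or a 4-size cut, and let $\ell\le c$ be the largest $\delta$-value of two blocks. By Lemma 4.1, every block is a 4-size cut. Thus $\omega\le g(Q)$ for every block $Q$, which gives $\omega\le\theta-\ell$.

**Lemma 4.4** *Let $T$ be a triple with $g(T)\le\omega$. If $T$ meets all three blocks, it is unpaired. If it meets exactly two, it is paired, and its maximizing pair lies in a block.*

*Proof* The three atoms and $\bar T$ form a 4-partition, which is not minimum because the atoms are in $\mathcal P$. Hence
$$\delta(T)>\mathrm{opt}-g(T)\ge c+\ell\ge2\ell.$$
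If $T$ meets three blocks, each pair has value at most $\ell$, so $T$ is unpaired.

Suppose that $a,b$ lie in one block and the third atom lies in another. Then $\delta(T)\le\delta(a,b)+\ell$, so $\delta(a,b)>c\ge\ell$. Thus $a,b$ is the unique maximizing pair, and $\delta(T)\le2\delta(a,b)$. □

Suppose that SEARCH performs an event, necessarily of value $\omega$. If it is a paired triple, Lemma 4.4 shows that the merge is inside a block. Otherwise, each of the two triples $a\cup b\cup x$ and $a\cup b\cup y$ lies in one block or meets all three. If $a,b$ share a block, then $x,y$ lie in that block. If they do not, then $x,y$ both lie in the third block. So the child is valid.

We may therefore assume that SEARCH selects a cut $X$. Then $g(X)=\omega$, and every event has value greater than $\omega$. This has three consequences.

- Light triples are unpaired, so each lies in one block or meets all three.
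- Two light triples share at most one atom.
- An $\mathcal A$-set inside a side of $X$ with $g$-value less than $\omega$ has at most three atoms.

In what follows, $Q_i,Q_j,Q_l$ denote the three blocks in some order. The next lemma explains the family $\mathcal C(X)$.

**Lemma 4.5** *There are no two blocks $Q_i,Q_j$ such that $Q_i\cap X$, $Q_i\setminus X$, $Q_j\cap X$ and $Q_j\setminus X$ are all nonempty and have $g$-value less than $\omega$.*

*Proof* Suppose otherwise. The four sets have at most three atoms each. A light triple containing an atom $a\subseteq Q_i$ contains a second atom of $Q_i\cup Q_j$, and different triples contain different second atoms. So $a$ lies in at most 11 light triples. It follows that, for either side $Z$, the set $Q_i\cap Z$ belongs to $\mathcal S(Z)$ whenever it has one or three atoms.

The block $Q_l$ has at least $m-12\ge7$ atoms. Choose a side $Z$ with $\|Q_l\setminus Z\|\ge4$, so that $g(Q_l\setminus Z)\ge\omega$. By (2),
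$$\delta(Q_l\cup\bar Z,\;Q_i\cap Z,\;Q_j\cap Z)\le\theta.$$
Put $S=Q_i\cap Z$. If $S$ consists of two atoms $a,b$, splitting it gives a 4-partition, so $\delta(a,b)\ge\mathrm{opt}-\theta=c$. Lemma 3.1(c) then gives $b=\nu(a,Z)$. Thus $S\in\mathcal S(Z)$ in every case.

If $Q_i\setminus Z$ has one or three atoms, it belongs to $\mathcal S(\bar Z)$. If it consists of two atoms $a',b'$, then $a'\in\mathcal S(\bar Z)$, and $b'=\nu(S\cup a')$ by Lemma 3.1(c). Either way $Q_i\in\mathcal C(X)\subseteq\mathcal B$, a contradiction. □

**Lemma 4.6** *Suppose that neither side of $X$ lies in a block. Then $\|X\|\le9$, and $X$ misses $Y_1$ or $Y_2$. Moreover, the 3-partition defining $L(X)$ has value at most $\theta$.*

*Proof* Since $m\ge19$, a side with at most nine atoms must be $X$.

*Case 1: some side $Z$ meets exactly two blocks, $Q_i$ and $Q_j$.* The other side contains $Q_l$ and meets another block, say $Q_j$. By Lemma 3.1 and strict monotonicity,
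$$\delta(Q_i\cup Z,\,Q_j\setminus Z,\,Q_l)=\theta+\delta(Q_j\cap Z,Q_j\setminus Z)-\delta(Q_i,Q_j\cap Z)>\theta.$$
So (1) gives $g(Q_i\cap Z)<\omega$. In particular $Q_i\not\subseteq Z$, and the same argument gives $g(Q_j\cap Z)<\omega$. Hence $\|Z\|\le6$ and $Z=X$.

If $X$ met both $Y_1$ and $Y_2$, it would meet exactly three parts and miss the part $Q_l$. Corollary 2.1 applied to $\bar X$ would give $g(Q_l)<\omega$, which is false.

Finally, (2) and $g(Q_l)\ge\omega$ give $\delta(\bar X,Q_i\cap X,Q_j\cap X)\le\theta$. One of the last two sets has at least two atoms, so this partition is eligible in the definition of $L(X)$.

*Case 2: both sides meet all three blocks.* If both sides met all four parts, Corollary 2.1 would show that $Y_3$ and $Y_4$ violate Lemma 4.5. So, by the symmetry between $Y_1$ and $Y_2$, we may assume that some side $Z$ misses $Y_1$.

The side $\bar Z$ meets $Y_1,Y_3,Y_4$. Hence Corollary 2.1 gives $g(R\cap Z)=g(Y_2\cap Z)<\omega$. Next,
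$$\begin{aligned}
\delta(Y_3\cup Z,\,R\setminus Z,\,Y_4\setminus Z)
={}&\theta+\delta(R\cap Z,R\setminus Z)+\delta(Y_4\cap Z,Y_4\setminus Z)\\
&-\delta(Y_3,\,Y_2\cap Z,\,Y_4\cap Z).
\end{aligned}$$
The two added terms are at least $c$ each, by Lemma 3.1(b). The subtracted term is less than $\delta(Y_3,Y_2,Y_4)\le2c$. Thus the expression exceeds $\theta$, and (1) gives $g(Y_3\cap Z)<\omega$. Likewise $g(Y_4\cap Z)<\omega$. Hence $\|Z\|\le9$ and $Z=X$.

Since $\|X\|\ge4$, some block $Q_l$ has $\|Q_l\cap X\|\ge2$. By Lemma 4.5, one of the other two blocks, say $Q_j$, has $g(Q_j\setminus X)\ge\omega$. Then (2) gives
$$\delta(Q_j\cup\bar X,\;Q_l\cap X,\;Q_i\cap X)\le\theta,$$
and this partition is eligible. □

**Lemma 4.7** *Under the assumption of Lemma 4.6, $L(X)$ lies in a block.*

*Proof* Let $\{P_0,P_1,P_2\}$ be the partition defining $L(X)=P_1$, where $P_0=V\setminus(P_1\cup P_2)$. Its value is at most $\theta$. Because $X$ misses $Y_1$ or $Y_2$, every $X\cap Y_i$ is an $\mathcal A$-set. All nonempty $\mathcal A$-sets inside $X$ are in $\mathcal P$.

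Suppose that $P_1$ meets exactly two parts. Splitting it accordingly gives a 4-partition of value at most $\theta+c=\mathrm{opt}$. This partition has the part $P_2\in\mathcal P$, a contradiction.

Suppose that $P_1$ meets three parts. These are all the parts met by $X$, and they include $Y_3$ and $Y_4$. Name them $Y_a,Y_b,Y_e$ so that $P_2$ meets $Y_a$ and $e\in\{3,4\}$. Let $Y_d$ be the fourth part, and put $U=P_1\cup P_2\cup Y_a\cup Y_b$. Uncrossing $P_1$ successively with $Y_a,Y_b,P_2$, and uncrossing $P_0$ with $Y_e$, gives
$$\begin{aligned}
f(P_1)+f(Y_a)+f(Y_b)+f(P_2)&\ge f(P_1\cap Y_a)+f(P_1\cap Y_b)+f\big(P_2\cap(Y_a\cup Y_b)\big)+f(U),\\
f(P_0)+f(Y_e)&\ge f(P_0\cup Y_e)+f(P_0\cap Y_e).
\end{aligned}$$
Therefore $\theta+\mathrm{opt}\ge\delta(\mathcal Y')+\delta(U,\,P_0\cap Y_e,\,Y_d)$, where
$$\mathcal Y'=\{P_1\cap Y_a,\;P_1\cap Y_b,\;P_2\cap(Y_a\cup Y_b),\;P_0\cup Y_e\}$$
is a 4-partition.

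The set $P_0\cap Y_e$ is nonempty, since otherwise $Y_e\subseteq X$ would be in $\mathcal P$. The set $Y_e\setminus P_0$ is nonempty because $P_1$ meets $Y_e$. By Lemma 3.1(b) and the definition of type II,
$$\delta(U,\,P_0\cap Y_e,\,Y_d)=\mathrm{opt}+\delta(Y_e\cap P_0,Y_e\setminus P_0)-\delta(Y_a,Y_b,Y_e\setminus P_0)\ge\mathrm{opt}+c-2c=\theta.$$
So $\mathcal Y'$ is minimum. It has the part $P_1\cap Y_a\in\mathcal P$, a contradiction. Hence $P_1$ lies in one part of $\mathcal Y$. □

Lemmas 4.2, 4.6 and 4.7 give a valid child in type II. Together with Lemma 4.3, this proves Theorem 3.1.

## 5 Size-constrained cuts and 3-partitions

Fix a state with $m$ atoms, and two disjoint sets of atoms $K$ and $\Gamma$. For $A\subseteq\Gamma$, let $U(A)$ be the minimal minimizer of $g$ among the $\mathcal A$-sets that contain the atoms of $A$ and no other atom of $\Gamma\cup K$. For single terminals these are the isolating cuts of [1, 5, 9, 11].

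**Lemma 5.1** *For fixed $h\ge2$, all sets $U(A)$ with $1\le|A|\le h$ can be computed in $O(|\Gamma|^{h-1}\tau(m))$ time.*

*Proof* Let $U=U(A)$ and $U'=U(A')$. If $A\subseteq A'$, then $U\cap U'$ is feasible for $A$ and $U\cup U'$ is feasible for $A'$. Submodularity and minimality give $U\subseteq U'$.

If $A\cap A'=\emptyset$, then $U\setminus U'$ is feasible for $A$ and $U'\setminus U$ is feasible for $A'$. Since $g$ is symmetric and submodular, $g(U)+g(U')\ge g(U\setminus U')+g(U'\setminus U)$. Minimality gives $U\cap U'=\emptyset$.

Halve $\Gamma$ recursively until all groups are singletons. Level $i$ has at most $2^i$ groups. Call a nonempty union of at most $h$ of them a *selection*. We compute $U(A)$ for all selections, level by level, starting with $A=\Gamma$.

Replacing the groups of a selection $A$ by their parents gives a selection $A^+$ of the previous level. Each $A^+$ arises from $O(1)$ selections. Since $U(A)\subseteq U(A^+)$, we can compute $U(A)$ in $O(\tau(\|U(A^+)\|))$ time.

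Fix an atom $z$. The selections $A$ of level $i$ with $z\subseteq U(A)$ pairwise intersect. Each therefore contains one of the at most $h$ groups of a fixed such selection, so there are $O(2^{i(h-1)})$ of them. Hence $\sum_A\|U(A)\|=O(2^{i(h-1)}m)$ on level $i$. As $\tau(x)/x$ is nondecreasing, the next level costs $O(2^{i(h-1)}\tau(m))$. These costs form a geometric series. □

We use the universal sets of Naor, Schulman and Srinivasan [12]. For fixed $q$ and any set $J$ with $|J|\ge2$, one can deterministically construct, in $O(|J|\log|J|)$ time, a family of $O(\log|J|)$ subsets of $J$ with the following property. Whenever $A\subseteq B\subseteq J$ and $|B|\le q$, some member $\Gamma$ satisfies $\Gamma\cap B=A$.

**Lemma 5.2** (a) *For fixed $h\ge2$ and $m\ge2h$, a minimum $h$-size cut can be found in $O(m^{h-1}\tau(m)\log m)$ time.*

(b) *Let $m\ge8$, and let $\omega_0$ be the least value of an event. In $O(m^2\tau(m)\log m)$ time, one can decide whether some 4-size cut has value less than $\omega_0$, and if so find a minimum one.*

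*Proof* (a) Let $K$ range over the $h$-subsets of $2h-1$ fixed atoms. For some $K$, a minimum $h$-size cut has a side $X$ that avoids $K$. Order the atoms outside $K$, and consider the intervals obtained by halving this order recursively. Let $J$ be a minimal such interval containing at least $h$ atoms of $X$. It contains at most $2h-2$ of them.

For each interval, let $\Gamma$ range over a universal family with $q=2h-2$, and apply Lemma 5.1. For some $\Gamma\subseteq J$, the set $A$ of atoms of $X$ in $\Gamma$ has exactly $h$ members. Then $U(A)$ is an $h$-size cut with $g(U(A))\le g(X)$. So it suffices to return the best $h$-size cut among the computed sets.

For $h\ge3$, the time is $O(\sum_J|J|^{h-1}\tau(m)\log m)=O(m^{h-1}\tau(m)\log m)$, where the sum runs over all intervals. For $h=2$, the minimal interval contains exactly two atoms of $X$. We then use only $\Gamma=J$, and the time is $O(\sum_J|J|\tau(m))=O(m\tau(m)\log m)$.

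(b) Use the sets $K$, intervals and universal families for $h=4$, but compute $U(A)$ only for $|A|\le3$. This takes $O(m^2\tau(m)\log m)$ time. Suppose that a minimum 4-size cut $X$ has $g(X)<\omega_0$, and choose its side, $K$ and $J$ as above.

Among the atoms of $X$ in $J$, take two triples sharing two atoms. They cannot both have value at most $g(X)$, since they would then supply an event of value less than $\omega_0$. So one of them, $A$, has $g(A)>g(X)$. Some $\Gamma$ in the universal family meets $X$ exactly in $A$. For this $\Gamma$ we have $g(U(A))\le g(X)<g(A)$, so $U(A)$ contains a fourth atom. As it avoids $K$, it is a minimum 4-size cut. □

Part (a) improves the $O(m^h\tau(m))$ bound in [8, Lemma 5.3]. It also speeds up the recursion of [13].

**Theorem 5.1** *A minimum 3-partition of a submodular function can be found deterministically in $O(n^2\tau(n)\log n)$ time.*

*Proof* Start from the state of singletons, and record every atom that appears. If a state has at most six atoms, record all its nonempty proper $\mathcal A$-sets. Otherwise, compute a minimum 2-size cut $X$ and recurse on $\mathcal A/X$ and $\mathcal A/\bar X$. Finally, complete each recorded set by a minimum 2-partition of its complement.

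The quantity $|\mathcal A|-2$ is positive, and its values at the two children sum to its value at the parent. So there are $O(n)$ states and recorded sets. Lemma 5.2(a) gives the time bound.

Suppose that no recorded set is a part of a minimum 3-partition, and fix a minimum 3-partition. Consider a state that refines it and has more than six atoms. Every part has at least two atoms, and hence $g$-value at least $g(X)$. Both sides of $X$ are recorded, since they become atoms.

If neither side lies in a part, Corollary 2.1 applies to both. A side meeting exactly two parts would force the third part to have value less than $g(X)$. So both sides meet all three parts. The six intersections then have value less than $g(X)$ and are single atoms, a contradiction.

Thus one child again refines the minimum 3-partition. At the end of this path its parts are recorded, a contradiction. □

## 6 Time complexity of Algorithm MIN4PARTITION

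**Theorem 6.1** *Let $f:2^V\to\mathbb R$ be submodular with $n=|V|\ge4$, and let $\tau$ be the time for finding a minimal minimizer, as in Sect. 2. Algorithm MIN4PARTITION deterministically computes a minimum 4-partition in $O(n^3\tau(n)\log n)$ time.*

*Proof* Correctness follows from Theorem 3.1 and Lemma 3.2.

The quantity $|\mathcal A|-2$ is positive. It decreases when a state has one child, and is divided between the children when it has two. So each search has $O(n)$ states. Each state other than the initial one adds $O(1)$ sets to $\mathcal P$, and hence $|\mathcal P|=O(n)$.

Apart from the families $\mathcal C(X)$, the initial state adds $O(n^2)$ sets to $\mathcal B$, and each other state adds $O(n)$. We have $|\mathcal C(X)|=O(\|X\|\,\|\bar X\|)$, which is $O(n)$ when $\|X\|\le9$. When a state with $m$ atoms has two children,
$$(m-2)^2-(\|X\|-1)^2-(\|\bar X\|-1)^2=2(\|X\|-1)(\|\bar X\|-1)\ge\|X\|\,\|\bar X\|.$$
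These terms therefore sum to $O(n^2)$ over the recursion. Thus $O(n^2)$ sets are added to $\mathcal B$.

In each state, the triples, the events and the values of $\nu$ take $O(n^3\gamma)=O(n^2\tau(n))$ time. The cut takes $O(n^2\tau(n)\log n)$ time by Lemma 5.2. Completing a set in $\mathcal P$ takes $O(n^2\tau(n)\log n)$ time by Theorem 5.1. Completing a set in $\mathcal B$ takes $O(n\tau(n))$ time. Summing gives the bound. □

Chandrasekaran and Chekuri [3] reduce the minimum $k$-partition problem for a symmetric submodular function to $O(n^{2k-2})$ submodular minimizations and minimum $(k-1)$-partition problems; see also [8, Sect. 6]. This gives the following.

**Corollary 6.1** *A minimum 5-partition of a symmetric submodular function can be found deterministically in $O(n^{11}\tau(n)\log n)$ time.*

For real-valued functions, a minimization routine need not return the minimal minimizer. One can recover it with $O(n)$ calls. The random-order technique of Chan [2] avoids almost all of this overhead.

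**Proposition 6.1** *Suppose that an arbitrary minimizer can be found in time $\tau_0$, where $\tau_0$ satisfies the regularity assumptions of Sect. 2. Then a Las Vegas algorithm finds a minimum 4-partition of a real-valued submodular function in expected time $O(n^3\tau_0(n)\log^2n)$.*

*Proof* Consider a batch of minimal-minimizer problems known in advance. Process them in random order, maintaining a number $\eta>0$. For a function $\varphi$, compute its minimum $\mu$ and a minimizer $U$ of $\varphi(X)+\eta|X|$. If $\varphi(U)=\mu$, then $U$ is the minimal minimizer $M$.

Otherwise we say that the test *fails*. In that case compute $\mu_v=\min\{\varphi(X):v\notin X\}$ for every $v$. Then $M=\{v:\mu_v>\mu\}$, and we reset $\eta=\min_{v\in M}(\mu_v-\mu)/(2n)$.

Let $t_\varphi$ be the supremum of the $\eta$ for which $M$ minimizes $\varphi(X)+\eta|X|$. The test succeeds for $\eta<t_\varphi$ and fails for $\eta>t_\varphi$, and a reset makes $\eta<t_\varphi$. So a failure occurs only when $t_\varphi$ is smallest among the thresholds seen so far, and at most once for each threshold value. A batch of polynomial size therefore has $O(\log n)$ expected failures, costing $O(n\tau_0(n)\log n)$ in total.

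Including the calls to Theorem 5.1, the algorithm visits $O(n^2)$ states. In each, the minimizations form $O(\log n)$ batches, one for each level in Lemma 5.1. Each of the $O(n^2)$ minimum 2-partition computations is one batch. The bound follows. □

## 7 Concluding remark

We have reduced the time for the minimum 4-partition problem from $O(n^6\tau(n))$ to $O(n^3\tau(n)\log n)$. We do not know that this is optimal.

A simple example shows that $\Omega(n^3)$ evaluations are necessary. Start from $f(X)=-|X|^2$, and lower $f(V\setminus A)$ by 1 for one hidden three-element set $A$. The function remains submodular, since every inequality between incomparable sets had slack at least 2. Its unique minimum 4-partition consists of $V\setminus A$ and three singletons. An algorithm making $q$ evaluations finds it with probability at most $(q+1)/\binom n3$ when $A$ is chosen uniformly.

Thus, for integer-valued functions, the number of evaluations needed lies between $\Omega(n^3)$ and $O(n^5\log^2n)$. It would be interesting to close this gap, and to find a similarly efficient treatment of $k=5$, which our case analysis does not cover.
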